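# Robust Trajectory Tracking by Steering Alone for Uncertain Dubins Systems: The Narrowest Lane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dubins vehicle has no throttle. When a speed disturbance puts it ahead of schedule, it must lose the lead by steering. We determine how wide a lane this requires when the vehicle starts on a curvature-constrained path and cannot see that path ahead. Let $R_*$ be the turning radius available under all disturbances, let the path curvature be at most $k/R_*$ with $0<k<1$, and let the scheduled speed be at most the vehicle's lowest speed and a fraction $\varepsilon$ below its highest. Over all deterministic controllers, the least lane half-width that permits a bounded schedule error is $\varepsilon R_*/c(k)+O(\varepsilon^2R_*)$ as $\varepsilon\to0$ with $k$ fixed. The constant $c(k)$ is explicit. It tends to $1/3$ as $k\to0$ and is asymptotic to $(1-k)^2/6$ as $k\to1$. A sliding mode controller attains this width to first order and also has a non-asymptotic guarantee.

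## 1. Introduction

Vehicles that travel at a fixed nominal speed, such as fixed-wing aircraft, are often required both to stay in a corridor and to keep a schedule. Without a speed input the two requirements compete, because any distance wasted to let the schedule catch up must be wasted inside the corridor.

Balluchi et al. (1996) met the first requirement for the ideal Dubins vehicle by sliding mode feedback of the lateral and heading errors. Xue and Yong (2026) made that design robust to multiplicative disturbances of the speed and turn rate. Neither controller uses the path ahead. Both solve *path* tracking only, so a persistent speed disturbance makes the longitudinal error grow without bound. The robust *trajectory* tracking controllers of Mera et al. (2020) and Ríos et al. (2024) remove this error, but they command the speed.

Steering as a substitute for a throttle is an established idea. It appears in the tracking of slower targets and convoys (Lalish et al. (2007); Ding et al. (2010)), in path elongation (Chen et al. (2023)), and in timed arrival (Feurgard et al. (2026); Xiao et al. (2026); arXiv:2612.42298). To our knowledge, none of these works determines the least lateral room needed along an unknown curved path. Curvature matters at first order, since a path that bends toward the vehicle puts it on the inside track and gives back the distance just wasted. Liniger and Van Gool (2020) treated road curvature as an adversary in order to study safety. We adopt their viewpoint for timing.

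*Contributions.* We ask whether the vehicle of Xue and Yong (2026) can track trajectories by steering alone, and at what cost in lateral error. We reduce this question to an average-payoff differential game and solve that game exactly for every $k\in(0,1)$. The solution gives a sliding mode controller with an explicit sufficient lane width (Theorem 1). It also gives a lower bound, matching to first order in $\varepsilon$, for every deterministic controller without preview (Theorem 2).

## 2. Problem Formulation

*System Model.* As in Xue and Yong (2026), the vehicle obeys

$$\dot x=(1+d_1)v\cos\theta,\qquad \dot y=(1+d_1)v\sin\theta,\qquad \dot\theta=(1+d_2)\omega,\tag{1}$$

where $v$ is constant, $|\omega|\le v/R$, and the unknown measurable disturbances satisfy $|d_i(t)|\le\bar d_i<1$. The smallest turning radius available under all disturbances is

$$R_*=R\,\frac{1+\bar d_1}{1-\bar d_2}.$$

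We measure lengths in units of $R_*$. Let $\ell$ be the distance travelled and $u=d\theta/d\ell$.

*Trajectory Tracking Objective.* The reference at time $t$ is the point $\hat g(v_rt)$ on a path $\hat g:[0,\infty)\to\mathbb R^2$ parametrized by arc length.

**Assumption 1** (Reference Trajectory).

- A) The path is $C^1$, with piecewise continuous signed curvature $\kappa$ satisfying $|\kappa|\le k$, where $0<k<1$.
- B) The scheduled speed satisfies $0<v_r\le(1-\bar d_1)v$.
- C) The vehicle starts at $\hat g(0)$, heading along the path.

The upper bound in B is necessary, as a straight path with $d_1\equiv-\bar d_1$ shows.

Let $\hat s$ be the parameter of the foot of the perpendicular from the vehicle to the path, followed continuously from $\hat s=0$. The path may thus intersect itself. Let $\tilde y$ and $\tilde\theta$ be the lateral and heading errors, counted positive to the left regardless of the sign of $\kappa$. Then

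$$\frac{d\tilde y}{d\ell}=\sin\tilde\theta,\qquad \frac{d\tilde\theta}{d\ell}=u-\chi,\qquad \frac{d\hat s}{d\ell}=\cos\tilde\theta+\chi\tilde y,\qquad \chi:=\frac{\kappa(\hat s)\cos\tilde\theta}{1-\kappa(\hat s)\tilde y}.\tag{2}$$

The schedule error is $e=\hat s-v_rt$. The fraction of its travel that the vehicle may have to waste is

$$\varepsilon:=1-\frac{v_r}{(1+\bar d_1)v}.\tag{3}$$

For the fastest feasible schedule, $\varepsilon=2\bar d_1/(1+\bar d_1)$.

A *controller without preview* is a deterministic causal law with the following property: for fixed disturbances, two paths that coincide on $[0,s]$ produce the same motion until $\hat s=s$. It may use a clock, the vehicle's past motion, the path up to the foot point, and the current curvature. Discontinuous laws are understood in the sense of Filippov (1988).

**Problem 1.** Call a half-width $w\in(0,1/k)$ *achievable* if some controller without preview guarantees, for all paths and disturbances as above, that

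1. $|\tilde y|\le w$ and $|\tilde\theta|<\pi/2$ at all times, and
2. $\sup_t|e(t)|<\infty$.

Find the infimum $w^*$ of the achievable half-widths.

## 3. Main Results

For a given $w$, set

$$z=\frac{\tilde y}{w},\qquad p=\frac{2\sin(\tilde\theta/2)}{\sqrt w},\qquad d\tau=\frac{\cos(\tilde\theta/2)}{\sqrt w}\,d\ell.\tag{4}$$

With primes denoting $d/d\tau$, system (2) becomes, without approximation,

$$z'=p,\qquad p'=u-\chi,\qquad 1-\frac{d\hat s}{d\ell}=w\Big(\frac{p^2}2-\chi z\Big).\tag{5}$$

This suggests a *reduced game*. The vehicle chooses $|u|\le1$, must keep $|z|\le1$, and maximizes the long-run $\tau$-average of $p^2/2-\chi z$. The path chooses $|\chi|\le k$ to oppose it. Lemmas 2 and 3 in the Appendix show that the value of this game is

$$c(k):=\max_{\frac{1-k}{1+k}\le b\le1}\Phi(b),\tag{6}$$

where, with $\xi=\sqrt{1+b}$ and $\eta=\sqrt{(1-b)/k}$,

$$\Phi(b)=\frac{(1-3k)\xi^3+6k\xi-k(1-k+2k^2)\eta^3+6k^2\eta-4k\sqrt{2(1+k)}}{6(\xi-k\eta)}.$$

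By Lemma 1, the maximizer $a(k)$ is unique and less than $1$, and

$$\frac{(1-k)^2}{3(1+k)}\le c(k)\le\min\Big\{\frac{1-k}3,\ \frac{(1-k)^2}{3k(1+k)}\Big\}.\tag{7}$$

The theorems below are proved in the Appendix.

### 3.1 Sliding Mode Control

Inside the lane, $|\chi|\le k_w:=k/(1-kw)$. Suppose $k_w<1$, and let $A=1-k_w$, $B=1+k_w$ and $a=a(k_w)$. A curvature command $u\in[-1,1]$ is realized by the inner loop

$$\frac{d\theta_c}{d\ell}=u,\qquad \theta_c(0)=\theta(0),\qquad \omega=\frac vR\operatorname{sign}(\theta_c-\theta).\tag{8}$$

The command comes from one of two maneuvers. A *swing* in direction $\varsigma=\pm1$ starts with $\tilde\theta=0$, ends when $\tilde\theta$ next vanishes, and applies

$$u=\varsigma\operatorname{sign}\Big(\min\{A(w-\varsigma\tilde y),\,B(aw-\varsigma\tilde y)\}-(1-\cos\tilde\theta)\Big).\tag{9}$$

A *return* uses a sliding variable of the form introduced by Balluchi et al. (1996) and modified by Xue and Yong (2026):

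$$u=\operatorname{sign}\sigma,\qquad \sigma=-A\tilde y-\operatorname{sign}(\tilde\theta)(1-\cos\tilde\theta).\tag{10}$$

The maneuvers are sequenced by two rules.

- At $(\tilde y,\tilde\theta)=(0,0)$, apply (10) while $e<0$. Start a swing with $\varsigma=1$ as soon as $e\ge0$.
- At the end of a swing, start the opposite swing if $e>0$. Otherwise, return to $(0,0)$.

The controller needs only the bound $k$ on the curvature, not its value or sign.

**Theorem 1** (Robust Trajectory Tracking). *Let Assumption 1 hold, and let $w\in(0,1]$ satisfy $k_w<1$ and*

$$\varepsilon\le w\Big[\big(c(k_w)+k_w\big)\sqrt{1-w/2}-k_w\Big].\tag{11}$$

*Then, for all admissible paths and disturbances, the controller (8)–(10) ensures at all times that*

$$|\tilde y|\le w,\qquad 1-\cos\tilde\theta<w,\qquad |e|\le Cw^{3/2},$$

*where $C$ depends only on $k_w$. In particular, the vehicle stays within $w+Cw^{3/2}$ of the reference point $\hat g(v_rt)$.*

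### 3.2 The Narrowest Lane

**Theorem 2** (Optimal Lane Width). *Under Assumption 1, every achievable half-width satisfies $\varepsilon\le c(k)w+Cw^2$, where $C$ depends only on $k$. Consequently, for fixed $k\in(0,1)$,*

$$w^*=\frac{\varepsilon}{c(k)}+O(\varepsilon^2)\qquad(\varepsilon\to0).\tag{12}$$

For the fastest feasible schedule, in the original units, this reads $w^*\sim2\bar d_1R_*/c(k)$ as $\bar d_1\to0$. The turn rate disturbance need not be small, and it enters only through $R_*$.

**Remark 1** (A prescribed weave can fail). In the reduced game, a profile $z(\tau)$ that can be followed for every $\chi$ must satisfy $|z''|\le1-k$. Against $\chi=k\operatorname{sign}z$, integration by parts gives

$$\int\Big(\frac{p^2}2-\chi z\Big)d\tau\le\frac{1-3k}{2}\int|z|\,d\tau+O(1).$$

Hence no prescribed profile guarantees a positive average payoff when $k\ge1/3$. The feedback (9) does so for all $k<1$, because it turns around faster whenever the path bends toward the vehicle.

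**Remark 2** (Preview matters). Suppose that $\chi$ is known in advance on a long horizon of the reduced game. Consider the wall-to-wall weave with $|z''|=1-k$ and its mirror image. Their payoffs average to the mean of $p^2/2$, which is $(1-k)/3$, so one of them earns at least this much. The quadratic decay in (7) is therefore a cost of not seeing ahead.

## 4. Numerical Example

Evaluating (6) gives the following values.

| $k$ | $0^+$ | 0.1 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|---|
| $a(k)$ | 1 | 0.966 | 0.850 | 0.484 | 0.172 |
| $1/c(k)$ | 3 | 3.67 | 5.48 | 14.9 | 76.5 |

Allowing bends of half the vehicle's maximal curvature thus multiplies the required width by about five, to leading order. Against the worst path of the reduced game, the optimal weave uses only the fraction $a(k)$ of the lane. The rest is reserved in case the path suddenly bends away.

For a non-asymptotic instance, take $\bar d_1=0.01$, $v_r=0.99v$, any $\bar d_2<1$, and path radii of at least $4.12R_*$. For $w=0.12$ we have $k_w=1/4$, and the right side of (11) exceeds $0.020>\varepsilon$. A half-width of $0.12R_*$ therefore suffices, while the leading term of (12) is about $0.11R_*$.

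## 5. Conclusions

Under a small speed disturbance, an uncertain Dubins vehicle can keep a schedule along an unseen curvature-constrained path by steering alone. We found the required lane width to first order, together with a controller that attains it. The exact width for finite $\varepsilon$ and the optimal constant with preview remain open. Our controller uses ideal sliding modes, and we have not analyzed a smoothed implementation.

## 6. Appendix

The three lemmas concern the reduced game with an arbitrary $k\in(0,1)$. In them we write $A=1-k$, $B=1+k$, $a_0=A/B$, $c=c(k)$ and $a=a(k)$. The letter $C$ denotes constants depending only on $k$.

### 6.1 Properties of the Constant

Define

$$f(z,p)=\frac p2-\frac{k|z|+c}{p}\quad(p>0),\qquad M(q,b)=\frac1B\Big[\Big(1+\frac kB\Big)\frac{q^3}6-(kb+c)q\Big].$$

Along a monotone motion, $\int(p^2/2-k|z|-c)\,d\tau=\int f(z,|p|)\,|dz|$. This integral equals $M(q,b)$ for braking at rate $B$, within $z\ge0$, from speed $q$ to rest at height $b$. For $b\in[0,1]$, define the inbound and outbound integrals

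$$\begin{aligned}
I(b)&=\int_0^b f\Big(z,\sqrt{2\min\{A(1+z),B(b-z)\}}\Big)dz,\\
J(b)&=\int_0^b f\Big(z,\sqrt{2\min\{A(1-z),B(b-z)\}}\Big)dz.
\end{aligned}$$

For $b\ge a_0$, the two terms in these minima agree at the respective speeds

$$q_0(b)=\sqrt{AB}\,\xi,\qquad q_1(b)=\sqrt{AB}\,\eta,\qquad q_1\le\sqrt{2A}\le q_0.$$

The part of each integral above the corner height $b-q_i^2/2B$ is $M(q_i,b)$. Differentiating, we find that the terms containing $dq_i/db$ cancel, and

$$\frac{dI}{db}=\frac{q_0}{2B}-\frac{kb+c}{q_0},\qquad \frac{dJ}{db}=\frac{q_1}{2B}-\frac{kb+c}{q_1}.\tag{13}$$

**Lemma 1.** *The function $c(k)$ is locally Lipschitz and satisfies (7). The maximizer $a$ is unique and lies in $(a_0,1)$. We have $I+J\le0$ on $[0,1]$, with equality at $a$. With $z_1:=(Ba-A)/2k$,*

$$c\le Aa/3,\qquad c<A^2/B,\qquad kz_1\le Aa-c.\tag{14}$$

*Proof.* Substitution gives $\Phi(a_0)=A^2/3B$. This proves the lower bound in (7), and shows that $f$ is increasing in $p$. Dropping the first term in each minimum therefore gives

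$$I(b)+J(b)\le2M(\sqrt{2Bb},b)=\sqrt{8b/B}\,(Ab/3-c),\tag{15}$$

with equality for $b\le a_0$. For $b\ge a_0$,

$$I(b)+J(b)=\frac{2(\xi-k\eta)}{\sqrt{AB}}\big(\Phi(b)-c\big),$$

since both sides agree at $a_0$ and have the same derivative by (13). Thus $I+J\le0$ on $[0,1]$, and on $[a_0,1]$ equality holds exactly at the maximizers of $\Phi$.

By (13), the derivative of $I+J$ has the sign of $\phi(b)-c$, where

$$\phi(b)=\frac{q_0q_1}{2B}-kb=\frac A2\sqrt{\frac{1-b^2}k}-kb.$$

This function decreases strictly from $A^2/B$ at $a_0$ to $-k$ at $1$. If $c\ge A^2/B$, the maximizer would be $a_0$, giving $c=A^2/3B$, a contradiction. Hence $c<A^2/B$, and $a$ is the unique, interior root of $\phi(a)=c$.

Inequality (15) at $b=a$ gives $c\le Aa/3$. From $\phi(a)>0$ and $q_0q_1\le2A$ we obtain $a\le A/(kB)$, which completes (7). At $b=a$ we also have

$$Aa-c=a-\frac{q_0q_1}{2B}\ge a-\frac{q_0^2}{2B}=kz_1.$$

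Finally, put $\eta=\lambda\sqrt{2/B}$ and $\xi=\sqrt{2-k\eta^2}$. Then $c(k)$ is the maximum over $\lambda\in[0,1]$ of a smooth function of $(k,\lambda)$, so it is locally Lipschitz. ∎

### 6.2 Proof of Theorem 1

Call $\int(p^2/2-\chi z-c)\,d\tau$ the *gain* of a motion. By symmetry it suffices to study swings with $\varsigma=1$, for which (9) reads

$$u=\operatorname{sign}\big(S(z)-p^2/2\big),\qquad S(z)=\min\{A(1-z),B(a-z)\}.$$

The corner of $S$ is at $z_1\in(0,a)$.

**Lemma 2.** *Let $|\chi|\le k$. A swing from rest at $z=-b$, with $b\in[0,1]$, satisfies $p^2\le2AB$, lasts at most $2\sqrt2/A$, and ends at rest at some $\bar b\in[a,1]$. If $b\ge a$, its gain is at least $I(b)-I(\bar b)$.*

*Proof.* Initially $u=1$ and $p'\in[A,B]$, until the curve $p^2/2=S(z)$ is hit at a point $(z_h,p_h)$. The inequalities $p_h^2/2\le B(z_h+b)$ and $p_h^2/2\le A(1-z_h)$ give $p_h^2\le AB(1+b)$.

If $z_h<z_1$, the motion then slides along $p^2/2=A(1-z)$ up to $z_1$. Indeed, $p^2/2-A(1-z)$ has derivative $p(u-\chi+A)$, which is nonpositive for $u=-1$ and positive for $u=1$.

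From $z=\max\{z_h,z_1\}$ on, $p^2/2-B(a-z)$ starts at zero and has derivative $p(u-\chi+B)\ge0$, with equality only if $u=-1$. Hence $u=-1$ almost everywhere in this last phase, and $p'\in[-B,-A]$. This proves the first assertions.

Now let $b\ge a$.

*Step 1: Completing the swing.* Define the *completed swing* by keeping the motion up to the hit, and then following $p^2/2=S(z)$ to $(a,0)$ with $\chi=k\operatorname{sign}z$. Let its gain be $G$. We claim that

$$\text{actual gain}+I(\bar b)\ge G+I(a).\tag{16}$$

On the sliding part the two motions agree and $-\chi z\ge-k|z|$. On the braking part, put $\beta=z+p^2/2B$, which increases from $a$ to $\bar b$, and $W(z,p)=M(p,\beta)+I(\beta)$. With $u=-1$, direct differentiation gives

$$\frac{p^2}2-\chi z-c+W'=\frac{k-\chi}{B}\Big[\beta-c-\frac{kp^2}{2B}+p\,\frac{dI}{db}(\beta)\Big].$$

Here $0\le p\le\sqrt{2A}\le q_0(\beta)$. The bracket is concave in $p$. It equals $\beta-c$ at $p=0$, and $A\beta-2c+Aq_0^2/2B$ at $p=q_0(\beta)$. Both values are positive by (14), so integration proves (16).

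It remains to show that $G\ge I(b)-I(a)$.

*Step 2: The case $z_h\ge z_1$.* The completed swing uses $u=1$ for a time $T_1$ and then $u=-1$ for a time $T_2=p_h/B\le T_1$. Let $T=T_1+T_2$ and $\gamma=(T_1-T_2)/2\ge0$.

Since $\int\chi=\int u=2\gamma$, there is an antiderivative $\Gamma$ of $\chi$ with $\Gamma(T)=-\Gamma(0)=\gamma$. With $Z=\Gamma+p$, integration by parts yields

$$G=\frac12\int_0^T(Z^2-\Gamma^2)\,d\tau+\gamma(b-a)-cT.$$

Extend $Z$ and $\Gamma$ so that they change sign under translation by $T$. Then $Z$ is a triangular wave with slopes $\pm1$, so $\int_0^TZ^2=T^3/12$. The function $\Gamma$ is $k$-Lipschitz and has two zeros a distance $T$ apart, so $\int_0^T\Gamma^2\le k^2T^3/12$. Therefore

$$G\ge H(T):=ABT^3/24-cT.$$

Since $|p'|\le B$, we have $T\ge T(b):=2\sqrt{(a+b)/B}$. By (14), $H$ is nonnegative and increasing on $[T(a),\infty)$.

Let $Q=\sqrt{B(a+b)}$. Because $a,b\ge a_0$, we have $Q\ge q_0(b)$ and $b\ge q_0(b)^2/2B$. Hence, by (13),

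$$\frac{d}{db}H(T(b))=\frac{AQ}{2B}-\frac cQ\ge\frac{Aq_0}{2B}-\frac c{q_0}\ge\frac{dI}{db}.$$

Integrating from $a$ to $b$ gives $G\ge H(T(b))\ge I(b)-I(a)$.

*Step 3: The case $z_h<z_1$.* Before the hit, $\chi=1-p'$, so the gain of this part is

$$z_hp_h-\int_{-b}^{z_h}\Big(\frac p2+\frac{z+c}p\Big)dz.$$

By (14), $p^2/2\ge A(z+b)\ge z+c$ there. In this range the integrand is nondecreasing in $p$. For a given hit point, the gain is therefore least for the pointwise largest speed profile,

$$p^2/2=\min\{B(z+b),\ p_h^2/2-A(z_h-z)\}.$$

This profile uses $\chi=-k$ until some speed $q\in[0,q_0(b)]$ is reached at $z_q=-b+q^2/2B$. It then uses $\chi=k$ for a time $\Delta=(p_h-q)/A$. Since $p_h^2/2=A(1-z_h)$,

$$p_h^2=A(1+b)+\frac{kq^2}B,\qquad z_h-z_q=\frac{z_h}k+\frac{Bb-A}{2k}.\tag{17}$$

Let $F(q)$ be the gain of the completed swing with this profile. Up to a constant,

$$\begin{aligned}
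F(q)=M(q,b)&+\frac1A\int_q^{p_h}\Big[\frac{p^2}2-k\Big(z_q+\frac{p^2-q^2}{2A}\Big)-c\Big]dp\\
&+\frac1A\int_{q_1(a)}^{p_h}\Big[\frac{p^2}2-k\Big|1-\frac{p^2}{2A}\Big|-c\Big]dp.
\end{aligned}$$

Increasing $q$ decreases $z_h$, and $F(q_0(b))=I(b)+J(a)=I(b)-I(a)$. It thus suffices to prove $dF/dq\le0$ whenever $z_h\le z_1$.

Write $z_h^+=\max\{z_h,0\}$ and $L=p_h^2/2-c-kz_h^+$. Differentiation using (17) gives

$$\frac{AB}{2k}\frac{dF}{dq}=z_h-kz_h^+-A\Big(\frac{L\Delta}{p_h}+\frac{k\Delta^2}2\Big).\tag{18}$$

If $z_h\le0$, then $L\ge A-c>0$, so (18) is nonpositive.

If $0<z_h\le z_1$, then $L\ge0$ because $p_h^2/2\ge z_h+c$. By (17),

$$p_h\Delta\ge z_h-z_q\ge z_h/k+z_1\ge Bz_h/k.$$

Consequently,

$$\frac{L\Delta}{p_h}+\frac{k\Delta^2}2-z_h\ge\frac{z_h}{kp_h^2}\Big[A^2(1-z_h)+\frac{AB}2z_h-Bc\Big].$$

The bracket is nonnegative, since $A^2\ge Bc$ and $AB/2\ge Bc$ by (14). So (18) is again nonpositive. ∎

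*Proof of Theorem 1.* When $\theta\ne\theta_c$, the inner loop (8) turns $\theta$ toward $\theta_c$ at a rate of at least $1\ge|u|$ per unit distance. Hence $\theta\equiv\theta_c$, and the commanded curvature is realized exactly.

Use the variables (4), and apply Lemma 2 with $k_w$ in place of $k$. Every swing keeps $|z|\le1$ and $p^2\le2AB<2$.

A return from rest at $z=-b<0$ accelerates until $\sigma=0$, where $p^2\le ABb$. Since

$$\sigma'/w=-Ap-|p|(u-\chi),$$

the quantity $|\sigma|$ is nonincreasing. The motion therefore slides with $p'=-A$ and reaches the origin in bounded time. It stays there, because $zp\le0$ on $\sigma=0$. The case $z>0$ is symmetric.

These facts give the bounds on $\tilde y$ and on $1-\cos\tilde\theta=wp^2/2$. Each swing covers a $z$-distance of at least $a$ at bounded speed, so maneuvers cannot accumulate in finite time.

We turn to $e$. By (3), (5) and Assumption 1-B,

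$$-w\Big(\frac{p^2}2-\chi z\Big)\le\frac{de}{d\ell}\le\varepsilon-w\Big(\frac{p^2}2-\chi z\Big).\tag{19}$$

Since $\varepsilon\le w$ and $d\ell\le\sqrt{2w}\,d\tau$, a single swing or return changes $e$ by at most $Cw^{3/2}$. While the vehicle waits at the origin, $e$ is nondecreasing. Every swing starts with $e\ge0$, so $e\ge-Cw^{3/2}$ at all times.

For the upper bound, consider a maximal run of consecutive swings. It starts with $e\le Cw^{3/2}$, because any preceding return starts with $e\le0$. After the first swing, the bounds of Lemma 2 telescope. So on every initial portion of the run, of duration $T$,

$$\int\Big(\frac{p^2}2-\chi z\Big)d\tau\ge c(k_w)T-C.$$

The right side of (19) is at most $\varepsilon+k_ww$, and $1\le w^{-1/2}d\ell/d\tau\le(1-w/2)^{-1/2}$. The increase of $e$ on this portion is therefore at most

$$\sqrt w\,T\Big[\frac{\varepsilon+k_ww}{\sqrt{1-w/2}}-\big(c(k_w)+k_w\big)w\Big]+Cw^{3/2}.$$

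The bracket is nonpositive by (11). ∎

### 6.3 Proof of Theorem 2

The next proof removes closed cycles from a trajectory, as in rainflow counting (Matsuishi and Endo (1968)). For the general role of cycles in planar average-cost problems, see Artstein and Bright (2010).

**Lemma 3.** *Let $z:[0,T]\to[-1,1]$ have a $B$-Lipschitz derivative $p$, with $z(0)=p(0)=0$ and $p^2/2\le A(1-z\operatorname{sign}p)$. Then*

$$\int_0^T\Big(\frac{p^2}2-k|z|-c\Big)d\tau\le C.$$

*Proof.* Here *gain* refers to the displayed integrand.

Multiplying $z$ by a factor slightly below $1$ makes all inequality constraints strict. We can then approximate $z''$ in $L^1$ by polynomials bounded by $B$. It thus suffices to treat nonzero polynomial $z$. Extend the motion by braking to rest and moving to $z=0$, with $|z''|=A$. This respects the constraints and changes the gain by at most $C$.

The motion now consists of finitely many excursions from $z=0$, each with finitely many local extrema. We show that every excursion has nonpositive gain. By symmetry, let $z\ge0$.

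*One peak.* Let the height be $b$. The ascent satisfies $p^2/2\le\min\{A(1-z),B(b-z)\}$, and the descent satisfies $p^2/2\le\min\{A(1+z),B(b-z)\}$. Since $f$ increases with speed, the gain is at most $J(b)+I(b)\le0$.

*A monotone rest-to-rest motion in $[0,1]$.* Let its length be $D\le1$. Its gain is at most that of the motion that accelerates and then brakes at rate $B$. For that motion, the time average of $p^2/2$ is $BD/6$ and that of $z$ is at least $D/2$. Its mean gain is therefore at most $(1-2k)D/6-c$. This is negative, because $c\ge A^2/3B>0$ and

$$2A^2-B(1-2k)=1-3k+4k^2>0.$$

*Several peaks.* Among the monotone pieces joining consecutive interior extrema, choose one with the smallest height difference. Suppose that it descends from $b$ to $m$; the ascending case is analogous.

Both neighboring ascents cover $[m,b]$. As functions of height, their speeds are continuous, the first vanishes at $b$, and the second vanishes at $m$. They therefore agree at some height in $[m,b]$.

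The motion between the two corresponding times is a closed cycle in the $(z,p)$ plane. Read cyclically, it consists of two monotone rest-to-rest motions, so its gain is nonpositive. Deleting it preserves the constraints, does not decrease the gain, and removes one peak. Induction completes the proof. ∎

*Proof of Theorem 2.* Since $\varepsilon<1$, by enlarging $C$ we may assume $w\le1/4$. Fix a controller that achieves $w$, and take $d_1\equiv\bar d_1$ and $d_2\equiv-\bar d_2$. Then $|u|\le1$ and $e=\hat s-(1-\varepsilon)\ell$.

*Step 1: Constraints forced by the absence of preview.* Every state reached on an admissible path must be safe for every continuation of that path.

A straight continuation gives $|p'|\le1$. Remaining in the lane then requires $p^2/2\le1-z\operatorname{sign}p\le2$. Thus $\cos\tilde\theta\ge1-2w$ on every admissible path. It follows that $\chi$ has the sign of $\kappa$ and that, whenever $|\kappa|=k$,

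$$k_-:=\frac{k(1-2w)}{1+kw}\le|\chi|\le k_w.$$

Now continue instead with the constant curvature $-k\operatorname{sign}p$. Then $|p|$ can decrease at a rate of at most $1-k_-$. Every reached state therefore satisfies

$$p^2/2\le(1-k_-)(1-z\operatorname{sign}p).\tag{20}$$

*Step 2: The path.* Build the path from circular arcs of length $w^2$. Give each arc curvature $k$ if $\tilde y\ge0$ when the foot point enters it, and $-k$ otherwise. The controller is deterministic and has no preview, and $d\hat s/d\ell$ is bounded away from zero. This recursion therefore defines one fixed admissible path.

Since $|d\tilde y/d\hat s|\le3$, the product $\kappa z$ can be negative only when $|z|\le3w$. Hence

$$\chi z\ge k_-|z|-Cw.\tag{21}$$

*Step 3: The average loss.* Put $U=1+k_w-k_-$. Then $|p'|\le U+k_-$, and (20) remains true with $U-k_-$ in place of $1-k_-$. After multiplying time by $\sqrt U$, Lemma 3 applies with parameter $k_-/U=k+O(w)$. Together with (21) and the Lipschitz property of $c$, it gives

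$$\int_0^T\Big(\frac{p^2}2-\chi z\Big)d\tau\le\big(Uc(k_-/U)+Cw\big)T+C\le\big(c(k)+Cw\big)T+C.$$

The integrand is bounded and $d\ell=\sqrt w\,(1+O(w))\,d\tau$. So (5) yields

$$\limsup_{\ell\to\infty}\frac{\ell-\hat s}{\ell}\le c(k)w+Cw^2.$$

Because $e$ is bounded, the left side equals $\varepsilon$. This proves the first assertion.

Finally, the right side of (11) is $c(k)w+O(w^2)$. By Theorem 1, the half-width $\varepsilon/c(k)+C\varepsilon^2$ is achievable for a suitable $C$ and all small $\varepsilon>0$. Combining this with the first assertion gives (12). ∎

## References

Artstein, Z. and Bright, I. (2010). Periodic optimization suffices for infinite horizon planar optimal control. *SIAM Journal on Control and Optimization*, 48(8).

Balluchi, A., Bicchi, A., Balestrino, A., and Casalino, G. (1996). Path tracking control for Dubin's cars. *IEEE International Conference on Robotics and Automation*, 3123–3128.

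Chen, Z., Wang, K., and Shi, H. (2023). Elongation of curvature-bounded path. *Automatica*, 151.

Ding, X.C., Rahmani, A.R., and Egerstedt, M. (2010). Multi-UAV convoy protection: An optimal approach to path planning and coordination. *IEEE Transactions on Robotics*, 26(2).

Feurgard, M., Hattenberger, G., Durand, N., and Lacroix, S. (2026). Safe and wind-aware synchronous path planning for a fleet of fixed-wing constant speed aircraft. arXiv:2603.21789.

Filippov, A.F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.

Lalish, E., Morgansen, K.A., and Tsukamaki, T. (2007). Oscillatory control for constant-speed unicycle-type vehicles. *IEEE Conference on Decision and Control*.

Liniger, A. and Van Gool, L. (2020). Safe motion planning for autonomous driving using an adversarial road model. arXiv:2005.07691.

Matsuishi, M. and Endo, T. (1968). Fatigue of metals subjected to varying stress. Japan Society of Mechanical Engineers.

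Mera, M., Ríos, H., and Martínez, E.A. (2020). A sliding-mode based controller for trajectory tracking of perturbed unicycle mobile robots. *Control Engineering Practice*, 102, 104548.

Ríos, H., Mera, M., and Polyakov, A. (2024). Perturbed unicycle mobile robots: A second-order sliding-mode trajectory tracking control. *IEEE Transactions on Industrial Electronics*, 71(3), 2864–2872.

*Steering to arrive on time: Time-aware guiding vector fields.* Preprint, arXiv:2612.42298.

Xiao, Z., Lu, Y., Yao, W., Liu, M., and Wang, Y. (2026). Simultaneous arrival control for distributed multi-robot systems with curvature and constant-speed constraints. arXiv:2607.14781.

Xue, X. and Yong, S.Z. (2026). Robust tracking of curvature-constrained paths for uncertain Dubins systems. arXiv:2605.26043.
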